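# The Statistical Cost of Marginalization in Permutation Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination algorithms for causal ordering, such as the RFD algorithm of Squires, Amaniampong and Uhler, repeatedly marginalize a variable and re-estimate an undirected graph. Those authors ask for updates of high-dimensional estimators that add no error. We determine, up to logarithmic factors, how far this is possible for $p$ Gaussian variables whose precision matrix has bounded spectrum and $s$-sparse rows in the capped-$\ell_1$ sense. With $n$ samples, the entrywise minimax error before marginalization is known to be about $n^{-1/2}+s/n$. Suppose that up to $m$ nodes are removed, that $\kappa=\min(\sqrt m,s)$ exceeds a constant, and that $p\ge s^2\kappa^2$ and $n\gtrsim s\kappa\log p$. We show that the error becomes $n^{-1/2}+s\kappa/n$ for one marginal and $\kappa(n^{-1/2}+s/n)$ for all marginals at once. The lower bounds hold on faithful DAG models of degree at most $s$. If $n\gtrsim m\log^2p$, choosing the removed nodes adaptively costs only logarithmic factors over the one-marginal rate, whereas the usual rank-one update can lose a factor $\sqrt m$. Our update takes $O(p^2\log p)$ time per marginal. Its initial estimate can be computed in polynomial time when $m\ge s^2$; otherwise we use an inefficient one.

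## 1 Introduction

A causal DAG is easy to recover from a causal ordering, and one way to find an ordering is to remove variables one at a time. The Removal-Fill-Degree (RFD) algorithm of Squires et al. (2020) picks the next variable by examining which edges of the undirected graph appear or disappear after marginalization. For Gaussian data, it inverts the sample covariance matrix once and then applies rank-one updates. This needs more samples than variables. Its authors therefore close with an open problem: update a sparse high-dimensional estimate efficiently after marginalization, with a guarantee that no error is added.

**The cost of removing nodes.** We show that such a guarantee is impossible in general, even if the estimate is recomputed from the data with unlimited time, and we find the best guarantee that is possible. We consider precision matrices with bounded spectrum and capped-$\ell_1$ row sparsity $s$. If at most $m$ nodes are removed, put
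$$\kappa=\min(\sqrt m,\,s),\qquad \lambda=\sqrt{(\log p)/n}.$$
We prove the following bounds on the entrywise error, up to constants.

| Marginals to be estimated | Lower bound | Upper bound |
|---|---|---|
| One, fixed in advance | $n^{-1/2}+s\kappa/n$ | $\lambda+s\kappa\lambda^2$ |
| Those visited by an adaptive search of fixed depth | $n^{-1/2}+s\kappa/n$ | $\lambda\log^2(2m)+s\kappa\lambda^2$ |
| All at once | $\kappa(n^{-1/2}+s/n)$ | $\kappa(\lambda+s\lambda^2)$ |

The lower bounds assume that $\kappa$ exceeds a constant, $n\ge s\kappa$ and $p\ge s^2\kappa^2$. The upper bounds assume $n\gtrsim s\kappa\log p$, and the adaptive one also assumes $n\gtrsim m\log^2p$.

Thus, ignoring logarithms, an RFD-type search inflates the usual rate $n^{-1/2}+s/n$ by the factor $1+\kappa\min(1,s/\sqrt n)$. The sample size needed for the parametric rate rises from $s^2$ to $s^2\min(m,s^2)$.

**Organization of the paper.** Section 2 gives notation and reviews earlier work. Section 3 constructs the hard DAGs and proves the lower bounds. Section 4 presents the matching estimators and their runtime. Section 5 lists what remains open.

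## 2 Background and Related Work

**Marginal precision matrices.** We observe $n$ independent samples from $N(0,\Sigma)$ on $[p]$, and write $\Theta=\Sigma^{-1}$. For $H\subset[p]$, let
$$\Theta^H=\Theta-\Theta_{\cdot H}\Theta_{HH}^{-1}\Theta_{H\cdot}.$$
This matrix vanishes on the rows and columns in $H$. On the others it is the precision matrix of the remaining variables. If the distribution is faithful to a DAG, the off-diagonal support of $\Theta^H$ is the *moral subgraph* on $[p]\setminus H$, from which RFD computes its scores.

Wu and Xie (2026) also order variables through Schur complements. Franquesa Monés et al. (2026) bound the number of independence tests needed when each test is answered exactly. Our concern is the accuracy of the answers.

**Sparse precision matrices.** Fix $M>1$ and an integer $s\ge1$. Following Ren et al. (2015), let $\mathcal C$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$ and
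$$\max_j\sum_i\min\{1,|\Theta_{ij}|/\lambda\}\le s .$$
This condition holds whenever each row has at most $s$ nonzero entries. When $s\lambda^2$ is small, Ren et al. estimate $\Theta\in\mathcal C$ with entrywise error $O(\lambda+s\lambda^2)$. They also prove a lower bound of order $n^{-1/2}+s\lambda^2$ for one entry, when $p\ge s^\nu$ for some $\nu>2$. This is the case $m=0$ of our problem.

The spectral-norm rate $s\lambda$ (Sun and Zhang, 2013; Cai et al., 2016) gives an upper bound for all marginals. We know of no earlier lower bound for marginals that grows with $m$.

**Functionals of sparse parameters.** Our hard instances use the classical fact that $k$ weak signals can hide among $k^2$ positions (Baraud, 2002; Collier et al., 2017). In regression, dense linear functionals are known to be harder than single coordinates (Cai and Guo, 2017; see Xie and Huang, 2026, for general loadings). Our simultaneous problem resembles estimation in cut norm (Klopp and Verzelen, 2019). Our upper bounds use the bias correction of Janková and van de Geer (2015).

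**Adaptive data analysis.** General-purpose methods answer $N$ adaptive queries with error about $N^{1/4}/\sqrt n$ (Bassily et al., 2016). We borrow two ideas from this area. One is a holdout sample protected by a short description of the interaction (Dwork et al., 2015). The other is a potential function that bounds the number of corrections to a public estimate (Hardt and Rothblum, 2010; Gupta et al., 2012). Our addition is to chain holdout samples so that the number of corrections halves at each level.

**Conventions.** The constants $c,C,\kappa_0$ depend only on $M$ and on the search depth $w$ defined below. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. If $S$ is the sample covariance of $n'$ samples, $\|\Sigma\|\le M$, and $G$ is a fixed matrix, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
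$$\mathbb P\Big(|\langle G,S-\Sigma\rangle|>C\|G\|_F\big(\sqrt{x/n'}+x/n'\big)\Big)\le2e^{-x}\qquad(x>0).\tag{1}$$

## 3 Theoretical Results

We distinguish three guarantees that an update could provide.

**Definition 1.** Fix $1\le m\le p-2$. An estimator issues reports $K^H$, and its *error* is the largest value of $|K^H_{ij}-\Theta^H_{ij}|$ over all reports and entries.

- In the *fixed* task, it reports on one given set $H$ with $|H|\le m$.
- In the *adaptive* task of depth $w$, we start from $H_0=\emptyset$. In round $t=0,\dots,m$, the estimator reports on every $H\supseteq H_t$ with $|H|\le\min(t+w,m)$. If $t<m$, a *rule* then adds one node to $H_t$ to form $H_{t+1}$. The rule may depend on the reports so far, on $\Theta$, and on independent randomness.
- In the *simultaneous* task, it reports on every $H$ with $|H|\le m$.

RFD of depth $w$, with scores computed from the reports, is such a rule. The next example, a version of the usual overfitting attack, shows why adaptivity matters.

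**Example 1.** Take a linear model with unit noise variances in which node 1 is isolated and node 2 has $4m$ children, with edge weights $b=c/\sqrt m$. Let $\tilde\Theta$ be the inverse sample covariance. Remove the set $H$ of the $m$ children $v$ with largest $\tilde\Theta_{1v}$. These nodes are sinks, and $\Theta^H_{12}=0$.

As $n\to\infty$, the variables $\sqrt n\,\tilde\Theta_{1v}$ become independent standard normals. The rank-one updates return
$$\tilde\Theta^H_{12}=\tilde\Theta_{12}+b\sum_{v\in H}\tilde\Theta_{1v}+O_P(1/n).$$
For large $m$, the top quarter of $4m$ standard normals sums to at least $m/2$ with probability near 1. The error is therefore of order $\sqrt{m/n}$.

**Fans and probes.** For the rest of this section, assume
$$\kappa\ge\kappa_0,\qquad n\ge s\kappa,\qquad p\ge s^2\kappa^2.\tag{2}$$
Choose $0<\gamma\le1/40$ with $(1+3\gamma)^2<M$ and $(1-3\gamma)^2>1/M$. Put $k=\lfloor\kappa/20\rfloor$ and $\theta=\gamma/\sqrt n$. Note that $k^2\le n$ and $7k^2\le m$. All our models have the form $X=BX+\varepsilon$ with $\varepsilon\sim N(0,I)$, so that $\Theta=(I-B)^\top(I-B)$.

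**Definition 2.** A *fan* is a directed tree whose root has $k$ children, each of which has $k$ children, with all weights $\gamma/\sqrt k$. Its $k^2$ leaves form $k$ groups of siblings. A *transversal* contains one leaf from each group. A *probe* with sign $\sigma\in\{\pm1\}$ is a sink that receives edges of weight $\sigma\theta$ from a uniformly random transversal. Different probes use independent transversals.

We define two random DAGs. In each, $A$ is the leaf set of the fan that carries the probes, and nodes not mentioned are isolated.

- **Family I.** The *base DAG* consists of a fan with root $o$ and edges $1\to o\leftarrow2$ of weight $\gamma$. Each of the other $p'\ge p/2$ nodes independently becomes a positive probe with probability $\pi=sk/(8p')$.
- **Family II.** Take two fans with roots $o,o'$, and edges $1\to o$ and $2\to o'$ of weight $\gamma$. Give each leaf of the second fan its own child, through an edge of weight $\gamma$. Call the set of these $k^2$ children $U$. Each $v\in U$ is also a probe of the first fan, with an independent uniform sign $\sigma_v$.

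A member is *good* if every node of $A$ has at most $s/4$ children and, in Family I, there are at least $sk/16$ probes.

**Proposition 1.** *In either family, a random member is good with probability at least $0.99$. The good members and the base DAG have degree at most $s$, and their precision matrices satisfy the inequalities defining $\mathcal C$ strictly. If $m\le s$, their moral graphs have degree less than $s$.*

*Proof.* The number of children of a node of $A$ is binomial with mean at most $s/8$. In Family I, the number of probes is binomial with mean $sk/8$. By Chernoff bounds, a member fails to be good with probability at most $k^2e^{-s/24}+e^{-sk/64}$. This is below $0.01$ for large $\kappa_0$, since $k\le s$ and $s\ge\kappa_0$.

Write $B=B_0+B_1$, where $B_1$ contains the edges from transversals to probes. The columns of $B_0$ have norm at most $\gamma$. Their supports are disjoint, except that columns 1 and 2 coincide in Family I. Hence $\|B_0\|\le2\gamma$. The matrix $B_1$ has at most $k$ nonzero entries per row and $s/4$ per column, so $\|B_1\|\le\theta\sqrt{sk}\le\gamma$. The eigenvalues of $\Theta$ thus lie in $[(1-3\gamma)^2,(1+3\gamma)^2]$.

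Apart from moral edges inside $A$, a node of $A$ has at most $1+s/2$ moral neighbors: its parent, its probes, and in Family II one more parent of each probe. Every other node has at most $k+2$.

For distinct $a,a'\in A$, the entry $\Theta_{aa'}$ is $\theta^2$ times their number of common probes. In each row these entries sum to at most $\theta^2ks/4\le\lambda s/4$, because $k\le\sqrt n$. Each capped row sum is therefore at most $2+3s/4<s$. If $m\le s$, then $|A|\le s/4$, so the same bound holds for the moral degree. ∎

The next proposition shows that a probe is nearly invisible, even if we know which node to examine.

**Proposition 2.** *Let $X$ be a centered Gaussian vector containing the leaf variables $X_A$ of either family. Let $Q_0$ be the law of $n$ copies of $(X,Y)$, where $Y\sim N(0,1)$ is independent of $X$. Let $Q_\sigma$ be the law obtained by drawing one uniform transversal $P$ and adding $\sigma\theta\sum_{a\in P}X_a$ to $Y$ in every copy. Then $\chi^2(Q_\sigma\|Q_0)\le0.01$.*

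*Proof.* The covariance $\Gamma$ of $X_A$ has nonnegative entries and row sums $1+\gamma^2+\gamma^4\operatorname{Var}(X_o)\le2$. For two transversals, put $W=\sigma\theta\mathbf 1_P^\top X_A$ and $W'=\sigma\theta\mathbf 1_{P'}^\top X_A$. Their variances $\alpha,\alpha'$ and their covariance $\rho=\theta^2\mathbf 1_P^\top\Gamma\mathbf 1_{P'}$ lie in $[0,2k\theta^2]\subseteq[0,1/8]$.

The one-sample likelihood ratio for $P$ is $\exp(WY-W^2/2)$. Under $Q_0$, the product of the ratios for $P$ and $P'$ has mean
$$\mathbb E\,e^{WW'}=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}\le e^{2\rho+\alpha\alpha'}.$$
Also $n\alpha\alpha'\le4\gamma^4k^2/n\le4\gamma^4$. For independent $P,P'$, it follows that
$$1+\chi^2(Q_\sigma\|Q_0)\le e^{4\gamma^4}\,\mathbb E\exp\Big(2\gamma^2\sum_{a\in P}(\Gamma\mathbf 1_{P'})_a\Big).$$
Given $P'$, the sum has $k$ independent terms in $[0,2]$, and its mean is $\mathbf 1^\top\Gamma\mathbf 1_{P'}/k\le2$. Since $e^x\le1+2x$ on $[0,1]$, the expectation is at most $e^{8\gamma^2}$. Finally, $e^{8\gamma^2+4\gamma^4}<1.01$. ∎

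Once the fans are marginalized, however, the effects of the probes add up in a single entry.

**Proposition 3.** *In a good member, suppose that the nodes outside $H$ are $1$, $2$, isolated nodes, and a set $T$ of probes. Suppose that node $i\in\{1,2\}$ has the same total effect $g_i$ on every node of $T$. Then $\Theta^H_{12}=g_1g_2\beta$ for some $\beta\ge|T|/M$.*

*Proof.* We have $X_T=(g_1X_1+g_2X_2)\mathbf 1+\xi$, where $X_1,X_2,\xi$ are independent. The covariance $\Psi$ of $\xi$ satisfies $0\prec\Psi\preceq\Sigma_{TT}\preceq MI$. Reading off the coefficient of $x_1x_2$ in the log-density gives $\Theta^H_{12}=g_1g_2\mathbf 1^\top\Psi^{-1}\mathbf 1$. ∎

Let $\mathcal C_{\rm dag}$ consist of the members of $\mathcal C$ whose distribution is Markov and faithful to a DAG of degree at most $s$.

**Theorem 1.** *Assume (2).*

*(a) There is a set $H$ with $|H|\le m$ such that every estimator of $\Theta^H_{12}$ errs by at least $c(n^{-1/2}+s\kappa/n)$ with probability at least $1/3$, for some $\Theta\in\mathcal C_{\rm dag}$. The same bound holds in the adaptive task, for some rule.*

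*(b) In the simultaneous task, every estimator has error at least $c\kappa(n^{-1/2}+s/n)$ with probability at least $1/3$, for some $\Theta\in\mathcal C_{\rm dag}$.*

*If $m\le s$, these matrices can be taken to have at most $s$ nonzero entries per row.*

*Proof.* We deal with faithfulness at the end.

(a) Use Family I, and let $H$ be the fan. In the base DAG, $\Theta^H_{12}=0$. In a good member, each of nodes 1 and 2 has total effect $\gamma\cdot(\gamma^2/k)\cdot k\theta=\gamma^3\theta$ on each probe. By Proposition 3,
$$\Theta^H_{12}\ge\frac{\gamma^6\theta^2sk}{16M}\ge\frac{c\,s\kappa}{n}.\tag{3}$$

Compare the law of the data under a random member with its law under the base DAG. The data on nodes 1, 2 and the fan have the same law in both cases. Given these data, the other $p'$ columns are independent. By the chain rule, the bound $\mathrm{KL}\le\chi^2$, and Proposition 2, the Kullback–Leibler divergence is at most
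$$p'\pi^2\chi^2(Q_+\|Q_0)\le\frac{0.01\,(sk)^2}{64p'}\le0.01 .$$
By Pinsker's inequality, the total variation distance is below $0.08$. It is below $0.09$ after conditioning the member to be good. Hence any estimator errs by half the gap in (3) with probability at least $0.45$, on the base DAG or on some good member.

For the term $n^{-1/2}$, compare the empty DAG with the single edge $1\to2$ of weight $\theta$. The divergence is $\gamma^2/2$, and the values of $\Theta^H_{12}$ differ by $\theta$, so the same argument applies. Taking the larger gap proves the first claim. For the adaptive task, use a rule that removes $H$ first.

(b) By (a), it suffices to obtain the term $\kappa/\sqrt n$. Use Family II. For $T\subseteq U$, let $H(T)$ consist of both fans and $U\setminus T$. Then $|H(T)|\le7k^2\le m$. If all probes in $T$ have sign $\sigma$, Proposition 3 applies with $g_1=\sigma\gamma^3\theta$ and $g_2=\gamma^4/k$. It gives
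$$\sigma\,\Theta^{H(T)}_{12}\ge\frac{\gamma^7\theta|T|}{kM}.\tag{4}$$

Put $r=\gamma^7\theta k/(20M)\ge c\kappa/\sqrt n$. Given an estimator, choose a good member whose values $\Theta^{H(T)}_{12}$ all differ from the reports by less than $r$. Let $\hat\sigma$ be its sign vector, or an arbitrary vector if there is no such member.

Suppose the true member is good and the error is less than $r$. Then $\hat\sigma$ has fewer than $k^2/10$ wrong signs. Otherwise there is a set $T$ of at least $k^2/20$ probes on which the true signs are constant and $\hat\sigma$ is opposite. By (4), the two members would differ by at least $2r$ at $H(T)$, although both are within less than $r$ of the report.

Now fix $v\in U$ and condition on the signs and transversals of the other probes. Subtract from $X_v$ the known contribution of its parent in the second fan. Since $v$ is a sink, the data then have law $Q_{\sigma_v}$. Proposition 2 and the bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ give $\mathrm{TV}(Q_+,Q_-)\le0.1$. Thus $\mathbb P(\hat\sigma_v\ne\sigma_v)\ge0.45$.

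The fraction of wrong signs has mean at least $0.45$, so it is at least $0.1$ with probability at least $0.35$. Members that are not good account for at most $0.01$ of this. Some good member therefore forces error at least $r$ with probability at least $0.34$.

Finally, only finitely many models were used. On each of their DAGs, almost every choice of weights is faithful (Spirtes et al., 2000; noise variances can be normalized to 1 by rescaling). We can thus make all the models faithful by perturbations that change the sample laws and the matrices $\Theta^H$ arbitrarily little. Membership in $\mathcal C$ is strict and both probabilities exceed $1/3$, so the conclusions persist after halving $c$. The last sentence of the theorem follows from Proposition 1. ∎

Family I concerns the very signal on which RFD relies. In the base DAG, marginalizing the fan removes the moral edge $1-2$. In a good member, that edge survives.

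**Corollary 1.** *Assume (2), and take $H$ from Theorem 1(a). Over $\mathcal C_{\rm dag}$, consider testing whether the partial correlation of nodes 1 and 2, given all other nodes outside $H$, is zero or has magnitude at least $cs\kappa/n$. For every test, the two worst-case error probabilities sum to at least $0.9$.*

*Proof.* Use (3), the bound $\Theta^H_{ii}\le M$, and the total variation bound above. The zero in the base DAG holds for all edge weights. ∎

For instance, take $n=s\kappa$ and $\kappa\gg\log p$. Then all entries of $\Theta$ can be estimated with vanishing error. Yet after marginalization, a removed edge cannot be distinguished from an edge of constant strength.

## 4 Method

We use half of the samples to compute a *pilot*: a symmetric matrix $\hat\Theta$ such that
$$\|(\hat\Theta-\Theta)u\|\le\epsilon\|u\|\ \text{ for all $(m+1)$-sparse }u,\qquad\epsilon\le\frac1{2M}.\tag{5}$$
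For $\Theta\in\mathcal C$ and $n\ge Cs\kappa\log p$, Appendix A constructs a pilot with $\epsilon^2\le Cs\kappa\lambda^2$. Propositions 4 and 5 use only (5) and the eigenvalue bounds on $\Theta$.

**Reduction to linear queries.** Write $z_i$ for column $i$ of the Schur complement $\hat\Theta^H$. Up to an error of order $\epsilon^2$, it suffices to estimate $z_i^\top\Sigma z_j$, which is linear in $\Sigma$.

**Proposition 4.** *Assume (5). For $|H|\le m$ and $i,j\notin H$,*
$$0<\|z_i\|\le C,\qquad|\hat\Theta^H_{ij}-\Theta^H_{ij}|\le C\epsilon,\qquad\big|2\hat\Theta^H_{ij}-z_i^\top\Sigma z_j-\Theta^H_{ij}\big|\le C\epsilon^2 .$$

*Proof.* By (5), the principal submatrix of $\hat\Theta$ on $H\cup\{i\}$ has eigenvalues in $[1/(2M),2M]$. Let $\hat u_i$ minimize $u^\top\hat\Theta u$ among vectors supported on $H\cup\{i\}$ whose $i$th coordinate is 1. Then $z_i=\hat\Theta\hat u_i\neq0$. Comparison with $e_i$ gives $\|\hat u_i\|\le2M$, and hence $\|z_i\|\le3M^2$.

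Define $u_i$ in the same way from $\Theta$. Then $y_i=\Theta u_i$ is column $i$ of $\Theta^H$. Put
$$d_i=z_i-y_i=(\hat\Theta-\Theta)\hat u_i+\Theta(\hat u_i-u_i).$$
The vector $d_i$ vanishes on $H$, while $\hat u_i-u_i$ is supported on $H$. Hence $d_i^\top\Sigma d_i=d_i^\top\Sigma(\hat\Theta-\Theta)\hat u_i$. Cauchy–Schwarz gives $d_i^\top\Sigma d_i\le4M^3\epsilon^2$, which proves the second bound.

If $x$ vanishes on $H$, then $x^\top\Sigma y_i=x^\top u_i=x_i$. Expanding $d_i^\top\Sigma d_j$ with this identity gives
$$2\hat\Theta^H_{ij}-z_i^\top\Sigma z_j-\Theta^H_{ij}=-d_i^\top\Sigma d_j,$$
and the third bound follows. ∎

**Description of the adaptive update.** Let $L=\lfloor\log_2m\rfloor+2$. Split the second half of the data into $L+1$ equal batches, discarding any remainder, with sample covariances $S_0,\dots,S_L$. Put $\delta=C\sqrt L\,\lambda$ for a large constant $C$, and $\eta=4\sqrt L\,\delta$.

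The algorithm answers from $S_0$ and makes a correction only when two consecutive batches disagree. Later batches are then revealed only through the corrections.

> **Algorithm 1.**
>
> 1. Set $D_\ell=S_{\ell-1}-S_\ell$ for $\ell=1,\dots,L$. These matrices persist across rounds.
> 2. In each round, go through the required sets $H$ and the pairs $i\le j$ outside $H$ in a fixed order. For each:
>    - Form the *query* $q=z_iz_j^\top/(\|z_i\|\|z_j\|)$.
>    - For each $\ell$, while $|\langle q,D_\ell\rangle|>\eta$, make the *level-$\ell$ correction* $D_\ell\leftarrow D_\ell-\eta\operatorname{sign}(\langle q,D_\ell\rangle)\,q$.
>    - Report $K^H_{ij}=K^H_{ji}=2\hat\Theta^H_{ij}-z_i^\top\big(S_L+\sum_\ell D_\ell\big)z_j$.

**Proposition 5.** *Fix a pilot satisfying (5), and let $n\ge Cm\log^2p$. For every rule, with probability at least $1-1/(2p)$, Algorithm 1 makes at most $m$ corrections and has error at most $C(L^2\lambda+\epsilon^2)$.*

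*Proof.* Condition on the rule's randomness. A run has $N\le p^{C}$ queries, each of Frobenius norm 1. A correction is specified by its query number, level and sign. Call a list of such triples a *record*. There are at most $(2NL)^t\le p^{Ct}$ records of length $t$.

For $0\le t\le m$, call a matrix $G$ *$t$-typical for $S_j$* if
$$|\langle G,S_j-\Sigma\rangle|\le\delta\sqrt{t+1}\,\|G\|_F .$$
Each batch has at least $(m+1)\log p$ samples. By (1), a matrix independent of $S_j$ fails to be $t$-typical with probability at most $p^{-a(t+1)}$. The constant $a$ can be made arbitrarily large through the constant in $\delta$. Each union bound below involves at most $p^{C(t+1)}$ events for each $t$, so the total failure probability is at most $1/(2p)$.

*Step 1: typical corrections are few.* At any moment, let $\nu_\ell$ be the number of level-$\ell$ corrections and $G_\ell$ the signed sum of their queries. Then $D_\ell=S_{\ell-1}-S_\ell-\eta G_\ell$. Each correction lowers $\|D_\ell\|_F^2$ by at least $\eta^2$. Hence the loops terminate, and expanding the square gives
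$$\eta\nu_\ell\le2\langle G_\ell,S_{\ell-1}-S_\ell\rangle-\eta\|G_\ell\|_F^2 .$$
If $G_\ell$ is $t$-typical for both $S_{\ell-1}$ and $S_\ell$, then maximizing over $\|G_\ell\|_F$ yields
$$\nu_\ell\le\frac{4\delta^2(t+1)}{\eta^2}=\frac{t+1}{4L}.\tag{6}$$

*Step 2: there are at most $m$ corrections.* A removal sequence determines all the queries. Together with a record of length $m+1$, it determines matrices $G_1,\dots,G_L$ without reference to any batch. There are at most $p^m$ removal sequences. By a union bound, all matrices obtained in this way are $m$-typical for every batch.

If the run made an $(m+1)$st correction, summing (6) over the levels at that moment would give $m+1\le(m+1)/4$, which is impossible.

*Step 3: the number of corrections halves at each level.* Let $\tau_\ell=\nu_\ell+\dots+\nu_L$ at the end of the run. Step 2 gives $\tau_1\le m$. At all times,
$$S_L+\sum_jD_j=S_0-\eta\sum_jG_j .\tag{7}$$

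Fix $\ell\in\{1,\dots,L\}$ and condition on $S_0,\dots,S_{\ell-1}$. Any record of corrections at levels $\ge\ell$ defines a *replay* of the run. Levels below $\ell$ follow the algorithm, which uses only the conditioned batches. The other $G_j$ are changed as the record dictates. The reports are computed from (7) and passed to the rule.

For a fixed record, the replay is independent of $S_\ell,\dots,S_L$. Take a union bound over $\ell$ and over records of each length $t\le m$. It shows that every query and every final $G_j$ of every such replay is $t$-typical for each of $S_\ell,\dots,S_L$.

The actual run is the replay of its own record at levels $\ge\ell$, which has length $\tau_\ell$. We may therefore apply (6), with $t=\tau_\ell$, at each level above $\ell$. Summing gives $\tau_{\ell+1}\le(\tau_\ell+1)/4$. For nonnegative integers this implies $\tau_{\ell+1}\le\tau_\ell/2$. Since $2^{L-1}>m$, we conclude that $\tau_L=0$.

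*Step 4: accuracy.* By Step 3 with $\ell=L$, every query of the actual run is $0$-typical for $S_L$. When a report is issued, $|\langle q,D_\ell\rangle|\le\eta$ for all $\ell$. Hence
$$\Big|\Big\langle q,\;S_L+\sum_\ell D_\ell-\Sigma\Big\rangle\Big|\le\delta+L\eta\le CL^2\lambda .$$
Proposition 4 completes the proof. ∎

**Theorem 2.** *Let $n\ge Cs\kappa\log p$, with $s$ and $M$ known. There are estimators that, for every $\Theta\in\mathcal C$, have the following errors with probability at least $1-1/p$:*

*(a) at most $C(\lambda+s\kappa\lambda^2)$ in the fixed task;*

*(b) at most $C(\lambda\log^2(2m)+s\kappa\lambda^2)$ in the adaptive task, for each rule, provided that also $n\ge Cm\log^2p$;*

*(c) at most $C\kappa(\lambda+s\lambda^2)$ in the simultaneous task.*

*Proof.* Condition on the pilot of Appendix A, which satisfies (5) with $\epsilon^2\le Cs\kappa\lambda^2$ with probability at least $1-1/(2p)$. Part (b) is then Proposition 5.

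For (a), report $2\hat\Theta^H_{ij}-z_i^\top S'z_j$, where $S'$ is the sample covariance of the second half. Apply Proposition 4, and apply (1) with $G=z_iz_j^\top$ and $x=C\log p$.

For (c) with $m\le s^2$, use the same reports and a union bound over $H,i,j$, with $x=Cm\log p$. Since $m=\kappa^2\le s\kappa$, we have $x\le Cn$, so the deviation in (1) is at most $C\kappa\lambda$. For $m>s^2$, report $\hat\Theta^H$ itself. By Proposition 4, its error is at most $C\epsilon\le Cs\lambda=C\kappa\lambda$. ∎

### 4.1 Runtime

**Proposition 6.** *Given the pilot, Algorithm 1 can be initialized in $O(np^2+Lp^3)$ time. For fixed depth, it then takes $O(Lp^2)$ time per reported marginal and $O(p^2)$ time per correction.*

*Proof.* Store $\hat\Theta^H$ and the matrices $\Phi=\hat\Theta^HG\hat\Theta^H$ for $G\in\{S_L,D_1,\dots,D_L\}$. Do this for $H=H_t$ and for the set being reported. Removing $h$ replaces $z_i$ by $z_i-f_iz_h$, where $f_i=\hat\Theta^H_{hi}/\hat\Theta^H_{hh}$. Therefore
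$$\Phi_{ij}\leftarrow\Phi_{ij}-f_i\Phi_{hj}-f_j\Phi_{ih}+f_if_j\Phi_{hh}.$$
Each reported set is at most $w$ removals away from $H_t$. A correction changes one $D_\ell$, and hence its two stored matrices $\Phi$, by a rank-one term. ∎

When $s\lambda$ is small, the scaled Lasso gives a polynomial-time pilot with spectral error $O(s\lambda)$ with high probability (Sun and Zhang, 2013, Theorem 2). It attains the rates of Theorem 2 when $m\ge s^2$. For smaller $m$, it gives $s^2\lambda^2$ in place of $s\kappa\lambda^2$.

**Dense graphs.** With bounded spectrum but no sparsity, the inverse sample covariance is a pilot with $\epsilon=O(\sqrt{p/n})$. If $n\ge Cp\log^2p$, Algorithm 1 therefore supports a complete RFD run with error $O(\lambda\log^2p+p/n)$, with high probability. This compares with $\sqrt{p/n}$ for the rank-one update in Example 1. The time after initialization is $O(p^{w+3}\log p)$, within a logarithm of the bound of Squires et al.

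## 5 Discussion

Under the conditions of Theorems 1 and 2, and up to logarithmic factors, the two sources of added error behave differently. The error from choosing nodes adaptively can be removed. The error from weak edges accumulating in a marginal cannot, and for large $\kappa$ it becomes negligible only when $n$ reaches about $s^2\kappa^2$.

Our lower bounds concern the estimates from which RFD computes its scores, rather than the sparsity of the final permutation. They use edges of size $n^{-1/2}$, so they do not apply under a minimum edge strength assumption that excludes such edges.

Besides the logarithmic gaps, three questions remain open.

1. For $m>s$, our hard DAGs have degree at most $s$, but their precision matrices are sparse only in the capped sense. For moral graphs of degree less than $s$, we obtain the lower bounds only with $\sqrt{\min(m,s)}$ in place of $\kappa$. Does DAG structure make this smaller factor attainable?
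2. For searches longer than about $n/\log^2p$ steps, we have only the simultaneous upper bound. Does adaptivity remain nearly free there?
3. For $m<s^2$, can a pilot as accurate as that of Appendix A be computed in polynomial time?

# Supplementary Material

## A Constructing the pilot

Let $S$ be the sample covariance of the first half of the data, and put $r^*=\lceil2s\kappa\rceil$. For a large constant $C_1$, choose any $\hat\Theta\in\mathcal C$ such that
$$|x^\top(S\hat\Theta-I)y|\le C_1\lambda\sqrt r\quad\text{for all }r\le r^*\text{ and all $r$-sparse unit vectors }x,y.\tag{8}$$
If there is none, take $\hat\Theta=I$. The case $r=1$ is the CLIME constraint (Cai et al., 2011).

**Proposition 7.** *If $\Theta\in\mathcal C$ and $n\ge Cs\kappa\log p$, then with probability at least $1-1/(2p)$, the matrix $\hat\Theta$ satisfies (5) with $\epsilon^2\le Cs\kappa\lambda^2$.*

*Proof.* For each support of size at most $r$, take a $1/4$-net of its unit sphere with at most $9^r$ points. Apply (1) to $x^\top(S-\Sigma)\Theta y$ and $x^\top(S-\Sigma)y$ for all pairs of net points, and take a union bound over supports and over $r\le r^*$. With the stated probability, both forms are at most $C_1\lambda\sqrt r$ in magnitude on all $r$-sparse unit vectors.

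On this event, $\Theta$ satisfies (8), so a feasible $\hat\Theta$ exists. Put $E=\hat\Theta-\Theta$. The assumption on $n$ ensures that $C_1\lambda\sqrt{r^*}\le1/(2M)$. Thus, for $r\le r^*$ and $r$-sparse unit vectors $x,y$,
$$|x^\top SEy|\le2C_1\lambda\sqrt r,\qquad x^\top Sx\ge\frac1{2M},\qquad|x^\top Sy|\le2M.\tag{9}$$

*Claim.* Let $y$ be an $r$-sparse unit vector, with $r\le r^*$. Suppose that $Ey=v+v'$, where $v$ is $r$-sparse, $\|v'\|_\infty\le\beta$ and $\|v'\|_1\le r\beta$, for some $\beta\ge\lambda$. Then $\|v\|+\|v'\|\le C\beta\sqrt r$.

Indeed, $v'$ is a convex combination of $r$-sparse vectors with entries in $\{0,\pm\beta\}$. Hence $\|v'\|\le\beta\sqrt r$, and (9) gives
$$\frac{\|v\|^2}{2M}\le v^\top SEy-v^\top Sv'\le\|v\|\,(2C_1+2M)\beta\sqrt r .$$
This proves the claim.

First take $y=e_j$, $r=2s$ and $\beta=2\lambda$. Let $v$ be the restriction of $Ee_j$ to the coordinates at which column $j$ of $\Theta$ or $\hat\Theta$ has magnitude at least $\lambda$. Since both matrices lie in $\mathcal C$, the claim applies. It gives
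$$\|Ee_j\|_1\le\sqrt{2s}\,\|v\|+\|v'\|_1\le Cs\lambda .$$
If $m\ge s^2$, we are done: $E$ is symmetric, so $\|E\|\le\max_j\|Ee_j\|_1\le Cs\lambda$, and $\kappa=s$.

If $m<s^2$, then $m+1\le r^*$. For an $(m+1)$-sparse unit vector $u$,
$$\|Eu\|_1\le Cs\lambda\sqrt{m+1}\le Cr^*\lambda .$$
Let $v$ consist of the $r^*$ coordinates of $Eu$ that are largest in magnitude, or all of them if $r^*>p$. The remaining coordinates have magnitude at most $C\lambda$. The claim with $r=r^*$ and $\beta=C\lambda$ gives $\|Eu\|\le C\lambda\sqrt{s\kappa}$.

In both cases, $\epsilon\le1/(2M)$ once the constant in the assumption on $n$ is large enough. ∎
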